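\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pasep}[1]{P_{\mathrm{ASEP}}^{#1}}
\newcommand{\ATSP}{\operatorname{ATSP}}
\newcommand{\ASEP}{\operatorname{ASEP}}
\newcommand{\IG}{\operatorname{IG}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{conj}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the Integrality Gap of Asymmetric Traveling Salesman Problems with Symmetries: Transitive Groups and Stabilizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how symmetry affects the integrality gap of the subtour relaxation for the Asymmetric Traveling Salesman Problem with the triangle inequality. Suppose that the costs are invariant under a group acting transitively on the $n$ nodes. We prove that the gap is at most $4$. It is $1+O(d^{-1/4})$ if, at every stage of single-linkage clustering, each cluster has at least $d$ nearest clusters. The main step shows that every connected node-transitive digraph of out-degree $d$ has a spanning closed walk of length $(1+O(d^{-1/4}))n$. For transitive abelian groups, we determine the largest gap for every $n$: it is $(n+n/p)/(n+1)$, where $p$ is the least prime factor of $n$, and its supremum is $3/2$. Without transitivity, and with $n$ unrestricted, the group imposes no limit: for every finite group, the vertices of the subtour polytope with that stabilizer have gaps approaching the worst case.
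\end{abstract}

\section{Introduction}
Instances with a large integrality gap are often very regular, which suggests using symmetry to look for new ones. Vercesi, Barta, Gambardella, Gualandi and Mastrolilli \cite{source} proposed this for the Asymmetric Traveling Salesman Problem (ATSP). They computed stabilizers of vertices of small subtour polytopes and asked how the stabilizer of a vertex is related to its gap. They conjectured that large gaps go together with large stabilizers. The following is known about gaps and about symmetric inputs.

\begin{itemize}
\item The integrality gap of the ATSP is at least $2$ \cite{cgk,elliott}, even for unweighted digraphs \cite{ktv}. It is bounded by a constant \cite{stv}. The best upper bound we know of is about $12.26$ \cite{hy}.
\item For circulant costs, a cheapest Hamiltonian path can be found greedily, by a result of Bach, Luby and Goldwasser (see \cite{gls}). Gutekunst and Williamson \cite{gw} proved that the gap is $2$ for \emph{undirected} circulant costs \emph{without} the triangle inequality.
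\item Connected undirected $d$-regular graphs have spanning closed walks of length $(1+o(1))n$ as $d\to\infty$ \cite{vishnoi,christoph}. The proofs join the cycles of a cycle cover by doubling edges. In a digraph, a single join may need a very long cycle. Moreover, connected node-transitive digraphs need not be Hamiltonian \cite{te}, and their longest cycles can miss arbitrarily many nodes \cite{bucic} (see also \cite{lm}).
\end{itemize}

\paragraph{The problem.}
Let $V$ be a set of $n\ge2$ nodes, with an arc $(u,v)$ for all $u\neq v$. A \emph{metric} is a nonnegative cost vector $c$ with $c_{uv}\le c_{uw}+c_{wv}$. We put $c_{uu}=0$, and we do not require $c_{uv}=c_{vu}$. Let $\ATSP(c)$ be the least cost of a \emph{tour}, that is, of a directed Hamiltonian cycle. Writing $\delta(S)$ for the set of arcs leaving $S$, the subtour polytope is
\[
\pasep{n}=\Big\{x\ge0:\ \sum_u x_{uv}=\sum_u x_{vu}=1\ \ (v\in V),\quad x(\delta(S))\ge1\ \ (\emptyset\ne S\subsetneq V)\Big\}.
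\]
Let $\ASEP(c)$ be the minimum of $c^Tx$ over $\pasep{n}$. If it is positive, the \emph{gap} of $c$ is $\ATSP(c)/\ASEP(c)$. The supremum of the gap over all metrics and all $n$ is denoted by $\alpha$. We call a metric or a digraph \emph{node-transitive} if it is preserved by a group of permutations acting transitively on the nodes. The word ``vertex'' is reserved for polytopes.

\paragraph{Main contributions.}
We obtain three groups of results.

First, we treat arbitrary transitive groups. Every node-transitive metric has gap at most $4$ (Theorem~\ref{thm:four}). Every connected node-transitive digraph of out-degree $d$ has a spanning closed walk of length at most
\[
\min\big\{2n-2,\ (1+O(d^{-1/4}))\,n\big\},
\]
however long its shortest cycles are (Theorem~\ref{thm:walk}). The bound $1+O(d^{-1/4})$ on the gap extends to node-transitive metrics in which every single-linkage cluster has at least $d$ nearest clusters (Theorem~\ref{thm:weighted}). For primitive groups, it follows that the gap tends to $1$ as the order of the group divided by $n$ grows (Corollary~\ref{cor:primitive}).

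Second, we solve the abelian case, which includes asymmetric circulant metrics. The largest gap under a transitive abelian group on $n$ nodes is exactly $(n+n/p)/(n+1)$, where $p$ is the least prime factor of $n$ (Theorem~\ref{thm:abelian}). The values $6/5$ and $9/7$ in the tables of \cite{source} are the cases $n=4$ and $n=6$.

Third, we return to stabilizers of vertices. We describe the structure of fractional vertices with a transitive stabilizer and bound their gap by $3$ (Theorem~\ref{thm:structure}). We also show that the supremum of the gaps of vertices with any prescribed stabilizer, including the trivial one, is $\alpha$ (Theorem~\ref{thm:any}). Thus, when $n$ is allowed to grow, large gaps do not require large stabilizers. We make no claim about the maximizers for a fixed $n$, and we do not determine the worst gap over all transitive groups, which lies in $[3/2,4]$.

Section~\ref{sec:background} collects the tools. Sections~\ref{sec:transitive} and~\ref{sec:degree} concern general transitive groups, Section~\ref{sec:abelian} abelian groups, and Section~\ref{sec:stab} stabilizers. Section~\ref{sec:final} states the remaining questions.

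\section{Background material}\label{sec:background}
Digraphs have no loops or parallel arcs, while multigraphs and walks may repeat arcs. Connectivity ignores directions. A multigraph is \emph{Eulerian} if in-degree equals out-degree at every node, and then its components are strongly connected. For a metric, a spanning closed walk can be shortcut to a tour of no larger cost. A node-transitive digraph is regular. By K\H{o}nig's theorem, each of its arcs therefore lies in a \emph{cycle cover}, a spanning union of disjoint directed cycles.

For a vertex $x$ of $\pasep{n}$, let $\IG(x)$ be the supremum of the gap over the metrics for which $x$ is optimal. Thus $\alpha$ is the supremum of $\IG(x)$ over all vertices. The \emph{stabilizer} $G_x$ is the group of node permutations preserving $x$. A set $S$ is \emph{tight} if $x(\delta(S))=1$.

We use four known results.
\begin{enumerate}
\item[(F1)] For a metric $c$, every nonnegative circulation $x$ with $x(\delta(S))\ge1$ for all $\emptyset\ne S\subsetneq V$ satisfies $c^Tx\ge\ASEP(c)$. This is a standard consequence of splitting off; see \cite{tv}.
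\item[(F2)] A vertex of $\pasep{n}$ has fewer than $3n$ positive coordinates \cite{vy,goemans}.
\item[(F3)] In a connected node-transitive digraph of out-degree $d$, let $X\neq\emptyset$ and let $Y$ be the set of out-neighbors of $X$ outside $X$. If $X\cup Y$ is not the whole node set, then $|Y|>d/2$ (Hamidoune \cite{hamidoune}; see also \cite{babai}).
\item[(F4)] Every $d$-regular digraph on $n$ nodes with $d\ge2$ has a cycle cover with $O(n\log d/d)$ cycles \cite{christoph}.
\end{enumerate}

The first lemma connects symmetric vertices with symmetric costs.

\begin{lemma}\label{lem:average}
In the definition of $\IG(x)$, it suffices to consider $G_x$-invariant metrics.
\end{lemma}
\begin{proof}
Let $x$ be optimal for $c$, and let $\bar c$ be the average of the images of $c$ under $G_x$. Then $\bar c$ is an invariant metric, $x$ is optimal for it, $\bar c^Tx=c^Tx$, and $\ATSP(\bar c)\ge\ATSP(c)$.
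\end{proof}

The \emph{ball} of radius $R$ around a node consists of the nodes reachable from it by at most $R$ arcs.

\begin{lemma}\label{lem:growth}
Let $D$ be a connected node-transitive digraph with $r\ge2$ nodes and out-degree $d$. A ball of radius $R$ that misses some node has more than $Rd/2$ nodes. Moreover, $\diam(D)\le 2r/d+1$, and $\diam(D)\le r/2$ if $d\ge2$.
\end{lemma}
\begin{proof}
By (F3), each of the distance layers $1,\dots,R$ of such a ball has more than $d/2$ nodes. Taking $R=\diam(D)-1$ gives the second claim. If $d\ge2$, these layers have at least two nodes each, so $r\ge 2+2(\diam(D)-1)$.
\end{proof}

We repeatedly use the following \emph{joining step}. Suppose that a multigraph has $q$ components and becomes connected when an arc set $O$ is added. If every arc of $O$ lies on a closed walk of cost at most $\gamma$, then adding at most $q-1$ such walks connects the multigraph. This costs at most $(q-1)\gamma$ and leaves the difference between out-degree and in-degree unchanged at every node. We will pay for these walks with the cycles being joined. Charging connecting cycles to components is also a feature of Svensson's algorithm \cite{svensson}.

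\section{Node-transitive metrics}\label{sec:transitive}
Let $c$ be a metric preserved by a transitive group $\Gamma$. We cluster the nodes as in Kruskal's algorithm, in a way that respects $\Gamma$.

\begin{definition}[Hierarchy]
The $0$-\emph{blocks} are the single nodes. Suppose that there is more than one $(j-1)$-block. Let $c_j$ be the least cost of an arc between different $(j-1)$-blocks, and let $O_j$ be a nonempty $\Gamma$-invariant set of such arcs of cost $c_j$. The $j$-\emph{blocks} are the components of $O_1\cup\dots\cup O_j$. The process ends at the level $h$ at which $V$ is a block. The hierarchy is \emph{fine} if every $O_j$ is one orbit of $\Gamma$, and \emph{coarse} if every $O_j$ contains all eligible arcs.
\end{definition}

The coarse hierarchy is single-linkage clustering. In any hierarchy, $c_1\le\dots\le c_h$, and every node is the tail of an arc of each $O_j$. Let $N_j$ be the number of $j$-blocks. A $j$-block consists of $r_j=N_{j-1}/N_j$ blocks of level $j-1$, its \emph{children}. Let $D_j$ be the digraph on these children that has an arc wherever an arc of $O_j$ leads from one child to another. It is connected and node-transitive. We denote its out-degree by $d_j$.

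Put $c_0=m_0=0$ and $m_j=r_jm_{j-1}+(r_j-1)c_j$. Then $m_h$ is the cost of a minimum spanning tree when directions are ignored. The next bound is the counterpart, for general groups, of the bound for circulants discussed in \cite{gw}.

\begin{lemma}\label{lem:lp}
$\ASEP(c)\ge L:=\sum_{j=1}^h(c_j-c_{j-1})N_{j-1}=m_h+c_h$.
\end{lemma}
\begin{proof}
The cost of an arc is at least the sum of $c_j-c_{j-1}$ over those $j$ for which it leaves a $(j-1)$-block. Adding the subtour constraints of all blocks with these multipliers gives the inequality. The identity follows from $m_h=\sum_jc_j(N_{j-1}-N_j)$.
\end{proof}

A \emph{covering walk} of a block is a walk in the block that visits all its nodes. Let $t_j$ be the least number such that any two nodes $u,v$ of a $j$-block, possibly equal, are joined by a covering walk from $u$ to $v$ of cost at most $t_j$. Let $\Delta_j$ be the largest $c_{uv}$ within a $j$-block. Thus $t_0=\Delta_0=0$. Following a shortest path of $D_j$ gives
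\begin{equation}\label{eq:diam}
\Delta_j\le\diam(D_j)\,c_j+(\diam(D_j)+1)\Delta_{j-1}.
\end{equation}

\begin{lemma}\label{lem:cyclic}
If $d_j=1$, then $\Delta_j\le\Delta_{j-1}+(r_j-1)c_j$ and $t_j\le r_jt_{j-1}+(2r_j-2)c_j$.
\end{lemma}
\begin{proof}
Here $D_j$ is a directed cycle, and every node has an arc of $O_j$ to the next child. From $u$, at most $r_j-1$ such arcs lead to the child containing $v$. This proves the first bound.

For the second, follow between $r_j-1$ and $2r_j-2$ such arcs, ending in the child of $v$. This walk meets every child. Append a covering walk of the last child that ends at $v$, and insert a closed covering walk of each other child.
\end{proof}

\begin{lemma}\label{lem:noncyclic}
If the hierarchy is fine and $d_j\ge2$, then
\[
t_j\le r_jt_{j-1}+(r_j-2)\Delta_{j-1}+(2r_j-2)c_j .
\]
\end{lemma}
\begin{proof}
Write $r=r_j$ and $\Delta=\Delta_{j-1}$. Let $B_1,\dots,B_p$ be a shortest path of $D_j$ with $u\in B_1$ and $v\in B_p$. No child on this path other than $B_2$ is an out-neighbor of $B_1$. Choose an arc $e\in O_j$ with tail $u$. We represent the path by $p-1$ arcs of $O_j$, and we choose an arc $f\in O_j$ from $B_1$ to a child off the path, as follows.
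\begin{itemize}
\item[(A)] If $p\ge2$ and $e$ ends in $B_2$, use $e$ as the first arc of the path. An arc $f$ exists because $d_j\ge2$.
\item[(B)] Otherwise, take $f=e$.
\end{itemize}
A cycle cover of $D_j$ through the image of $f$ gives a set $F\subseteq O_j$ that contains $f$ and enters and leaves each child $B$ once. Let $a_B$ and $b_B$ be the nodes at which $F$ enters and leaves $B$.

Form a multigraph from the following pieces:
\begin{itemize}
\item the arcs of $F$ and the $p-1$ arcs of the path;
\item in each $B_i$ with $i\ge2$, the arc from the node where the path enters to the node where it leaves (to $v$ if $i=p$), unless these nodes coincide;
\item in each child $B\ne B_1$, a covering walk from $a_B$ to $b_B$;
\item in $B_1$, a covering walk starting at $a_{B_1}$. In case (A) it ends at $b_{B_1}$. In case (B), where $b_{B_1}=u$, it ends at the node where the path leaves $B_1$ (at $v$ if $p=1$).
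\end{itemize}
In both cases the degrees are those of a walk from $u$ to $v$. The cost is at most $rt_{j-1}+rc_j+(p-1)(c_j+\Delta)$.

The cycles of the cover that meet the path form one component. Because of $f$, it contains at least $p+1$ children. Each of the other cycles, say $q$ of them, forms a component of its own.

Let $\gamma$ be the least cost of a closed walk containing an arc of $O_j$. A cycle of the cover through $\ell$ children gives such a walk of cost at most $\ell(c_j+\Delta)$. Hence $q\gamma\le(r-p-1)(c_j+\Delta)$. Since $O_j$ is one orbit, \emph{every} arc of $O_j$ lies on a closed walk of cost $\gamma$. The joining step therefore connects the multigraph at cost at most $q\gamma$. Take an Euler trail from $u$ to $v$ and shortcut any nodes outside the block. Adding the two costs gives the bound.
\end{proof}

\begin{thm}\label{thm:four}
Every node-transitive metric satisfies $\ATSP(c)\le4m_h\le4\ASEP(c)$.
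\end{thm}
\begin{proof}
Take a fine hierarchy. We claim that
\[
t_j+2\Delta_j\le r_j(t_{j-1}+2\Delta_{j-1})+4(r_j-1)c_j .
\]
For $d_j=1$ this follows from Lemma~\ref{lem:cyclic}. For $d_j\ge2$, Lemma~\ref{lem:growth} and \eqref{eq:diam} give $2\Delta_j\le r_jc_j+(r_j+2)\Delta_{j-1}$. Add Lemma~\ref{lem:noncyclic} and use $3r_j-2\le4(r_j-1)$.

By induction, $t_j+2\Delta_j\le4m_j$. Finally, $\ATSP(c)\le t_h$, and $m_h\le\ASEP(c)$ by Lemma~\ref{lem:lp}.
\end{proof}

\section{Large degree forces a small gap}\label{sec:degree}

\subsection{Spanning closed walks in node-transitive digraphs}

\begin{thm}\label{thm:walk}
There is an absolute constant $C$ such that every connected node-transitive digraph $D$ with $n\ge2$ nodes and out-degree $d$ has a spanning closed walk of length at most
\[
\min\{2n-2,\ (1+Cd^{-1/4})n\}.
\]
\end{thm}

Let $\cyc(e)$ be the length of a shortest directed cycle through the arc $e$. This number is invariant under automorphisms.

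\begin{proof}[Proof of the bound $2n-2$]
Let $g=\max_e\cyc(e)$. The arcs with $\cyc(e)=g$ form a node-transitive spanning subdigraph. A cycle cover of it has at most $n/g$ cycles. The joining step adds at most $(n/g-1)g\le n-2$ arcs.
\end{proof}

For the second bound, let $\gamma$ be a median of $\cyc(e)$ over the arcs leaving a node. Let $D^+$ consist of the arcs with $\cyc(e)\ge\gamma$, and $D^-$ of those with $\cyc(e)\le\gamma$. Both are node-transitive and have out-degree at least $d/2$. The digraph $D^+$ has no cycle shorter than $\gamma$, while $D^-$ allows joins at cost $\gamma$.

\begin{lemma}\label{lem:finish}
Let $Z$ be a spanning Eulerian multigraph of arcs of $D$ with $q$ components. It can be made connected by adding closed walks of total length at most $(q-1)\gamma+16n/d$.
\end{lemma}
\begin{proof}
As long as an arc of $D^-$ joins two components, add a shortest cycle through it. This costs at most $(q-1)\gamma$. Afterwards each component of $D^-$ lies within one component of the multigraph, so it suffices to add a closed walk meeting all components of $D^-$.

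These components have a common size $b\ge d/2$, and their diameter is at most $4b/d+1$ by Lemma~\ref{lem:growth}. If $b<n$, contracting them in $D$ gives a connected node-transitive digraph. By the bound just proved, it has a spanning closed walk of length less than $2n/b$. This lifts to a closed walk in $D$ of length at most $(2n/b)(4b/d+2)\le16n/d$.
\end{proof}

A cycle cover of $D^+$ may have $n/\gamma$ cycles, and then Lemma~\ref{lem:finish} gives no improvement on $2n$. The next lemma finds closed walks that join many components at once. Its proof applies loop erasure \cite{lawler} to the sequence of components visited by a random walk.

\begin{lemma}\label{lem:connector}
Let $Z$ be a spanning Eulerian multigraph of arcs of $D$ with $q$ components, each with at least $\gamma$ nodes. Put $\varepsilon=q\gamma/n$. Let $s$ be an integer with $18\le s\le\gamma$ and $s^3\le\varepsilon d$. Then, for some $k\ge2$, there is a closed walk in $D$ that meets at least $k$ components and has length at most
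\[
(k-1)\,\frac{120\gamma}{s\varepsilon}.
\]
\end{lemma}
\begin{proof}
At least $q/2$ components have at most $2n/q=2\gamma/\varepsilon$ nodes. Select $\gamma$ nodes from each of them. Let $U$ be the set of selected nodes and put $\mu=|U|/n\ge\varepsilon/2$. Two selected nodes of the same component are joined by a directed path of length at most $2\gamma/\varepsilon$, which we call a \emph{link}.

\emph{The random walk.} Put $R=\lceil\gamma/s\rceil$, so that $R\le2\gamma/s\le\gamma-2$. A ball of radius $R$ in $D^+$ contains no $D^+$-in-neighbor of its center, since $D^+$ has no cycle shorter than $\gamma$. By Lemma~\ref{lem:growth}, applied to a component of $D^+$, the ball has at least $Rd/4$ nodes.

Let $X_0$ be a uniformly random node, and let $X_{i+1}$ be uniform in this ball around $X_i$. By transitivity, every $X_i$ is uniformly distributed. Run the chain for $T$ steps, and realize each step by a walk of length at most $R$. A \emph{visit} is a time $i\in\{1,\dots,T\}$ with $X_i\in U$. The number $K$ of visits has mean $T\mu$. The walk between two consecutive visits is a \emph{segment}.

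\emph{Erasing loops.} Maintain a stack of distinct components, initially empty. At a visit to a component that is not on the stack, push it. At a visit to a component that is on the stack, pop all components above it. In the second case we record a \emph{loop}, consisting of the visited component, called its \emph{base}, and the popped components, if any. After each visit, the visited component is on top. If $\Lambda$ is the number of loops, the total number of pops is at least $K-\Lambda-q$.

Consider a loop with base $C_0$ and popped components $C_1,\dots,C_{k-1}$, in stack order. The segment that pushed $C_i$ leads from $C_{i-1}$ to $C_i$, and the segment that closed the loop leads from $C_{k-1}$ to $C_0$. Join these $k$ segments by links to obtain a closed walk. No segment is used in two loops.

Each loop needs at most one link at its base. It needs a link in $C_i$, for $i\ge1$, only if $C_i$ has been the base of an earlier loop since it was last pushed. Each earlier loop accounts for at most one link of this kind. Thus there are at most $2\Lambda$ links, and the closed walks have total length at most $TR+4\gamma\Lambda/\varepsilon$.

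\emph{Counting loops.} A loop with more than $s$ components causes at least $s$ pops, so there are at most $K/s$ such loops. A loop with at most $s$ components is recorded at time $i$ only if $X_i$ is a selected node of one of the top $s$ components. Given the past, this has probability at most
\[
\frac{s\gamma}{Rd/4}\le\frac{4s^2}{d}\le\frac{4\varepsilon}{s}\le\frac{8\mu}{s}.
\]
Hence $\mathbb E\Lambda\le9T\mu/s\le T\mu/2$. For large $T$, the expected number of pops is at least $T\mu/2-q>T\mu/3$. The expected total length is at most
\[
T\mu\Big(\frac{2R}{\varepsilon}+\frac{36\gamma}{s\varepsilon}\Big)\le T\mu\,\frac{40\gamma}{s\varepsilon}.
\]
Therefore some loop has length strictly less than $120\gamma/(s\varepsilon)$ times its number $k-1$ of pops. In particular, $k\ge2$ for this loop.
\end{proof}

\begin{proof}[Proof of the second bound in Theorem~\ref{thm:walk}]
By the first bound, we may assume $d\ge18^4$. If $\gamma<d^{1/3}$, apply Lemma~\ref{lem:finish} to the cycle cover given by (F4). This adds $O(nd^{-2/3}\log d)$ arcs, which suffices.

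Suppose that $\gamma\ge d^{1/3}$, and start from a cycle cover of $D^+$. Every component has at least $\gamma$ nodes, and this remains true as closed walks are added. Define the nonincreasing function
\[
\varphi(\varepsilon)=240\,d^{-1/3}\max\{\varepsilon,d^{-1/4}\}^{-4/3}.
\]
While the number $q$ of components satisfies $\varepsilon=q\gamma/n\ge d^{-1/4}$, apply Lemma~\ref{lem:connector} with $s=\lfloor(\varepsilon d)^{1/3}\rfloor$ and add the resulting walk. The hypotheses hold because $18\le s\le d^{1/3}\le\gamma$. The walk costs at most $\gamma\varphi(\varepsilon)$ per unit decrease of $q$.

Once $\varepsilon<d^{-1/4}$, apply Lemma~\ref{lem:finish}. Apart from the term $16n/d$, this costs at most $\gamma\le\gamma\varphi(\varepsilon)$ per unit decrease of $q$. Since $\varphi$ is nonincreasing, the total length added is at most
\[
\sum_{i=1}^{\lfloor n/\gamma\rfloor}\gamma\,\varphi\Big(\frac{i\gamma}{n}\Big)+\frac{16n}{d}
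\le n\int_0^1\varphi(\varepsilon)\,d\varepsilon+\frac{16n}{d}
\le960\,d^{-1/4}n+\frac{16n}{d}.\qedhere
\]
\end{proof}

\subsection{Consequences for the gap}

\begin{thm}\label{thm:weighted}
Let $c$ be a node-transitive metric whose coarse hierarchy has $d_j\ge d$ for all $j$. Then
\[
\ATSP(c)\le(1+O(d^{-1/4}))\ASEP(c),
\]
with an absolute implied constant. If the cheapest arcs alone connect $V$, then also $\ATSP(c)\le(2-2/n)\ASEP(c)$.
\end{thm}
\begin{proof}
The last claim follows from the bound $2n-2$ and $\ASEP(c)\ge nc_1$. For the first, Theorem~\ref{thm:four} allows us to assume $d\ge8$.

Put $A=\sum_{j=1}^hN_{j-1}c_j$ and $E=\sum_{j=1}^hN_j\Delta_j$. Since $r_j\ge d+1$, we have $A\le(1+1/d)m_h$. Lemma~\ref{lem:growth} gives $\diam(D_j)+1\le4r_j/d$, so \eqref{eq:diam} yields
\[
N_j\Delta_j\le\tfrac4d\,(N_{j-1}c_j+N_{j-1}\Delta_{j-1}).
\]
Summing gives $E\le\frac4d(A+E)$, and hence $E\le8A/d$.

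For every $j$ and every $j$-block, take the spanning closed walk of $D_j$ from Theorem~\ref{thm:walk}. Lift it to a closed walk on $V$ at cost at most $c_j+\Delta_{j-1}$ per arc. By induction on $j$, the lifted walks of levels up to $j$ connect each $j$-block. Their union is thus connected, spanning and Eulerian. Its cost is at most
\[
(1+Cd^{-1/4})(A+E)\le(1+Cd^{-1/4})(1+8/d)(1+1/d)\,m_h .
\]
Apply Lemma~\ref{lem:lp}.
\end{proof}

A transitive group is \emph{primitive} if it preserves no nontrivial partition of the nodes.

\begin{corollary}\label{cor:primitive}
A metric preserved by a primitive group $\Gamma$ has gap less than $2$. For every $\eta>0$ there is a number $K$ such that its gap is at most $1+\eta$ whenever $|\Gamma|\ge Kn$.
\end{corollary}
\begin{proof}
By primitivity, the cheapest arcs connect $V$, so $h=1$. Cameron, Praeger, Saxl and Seitz \cite{cpss} proved Sims' conjecture: there is a function $f$ such that a primitive group with an arc orbit of out-degree at most $d$ has node stabilizers of order at most $f(d)$. Thus $d_1\to\infty$ as $|\Gamma|/n\to\infty$, and Theorem~\ref{thm:weighted} applies.
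\end{proof}

\section{The exact gap for abelian groups}\label{sec:abelian}
We begin with the extremal vertices. For integers $p,k\ge2$ and $n=pk$, define $x^{p,k}$ on the node set $\Z_n$ by
\[
x^{p,k}_{i,i+p}=1-\frac1k,\qquad x^{p,k}_{i,i+p+1}=\frac1k\qquad(i\in\Z_n),
\]
with all other coordinates zero.

\begin{lemma}\label{lem:family}
The point $x^{p,k}$ is a vertex of $\pasep{n}$. It is optimal for a $\Z_n$-invariant metric with gap at least $(n+k)/(n+1)$.
\end{lemma}
\begin{proof}
Call the residue classes modulo $p$ \emph{lanes}. The steps $+p$ form a directed cycle on each lane, and the steps $+(p+1)$ map each lane bijectively to the next. The degree equations hold.

Let $\emptyset\ne S\subsetneq\Z_n$. If $S$ splits two lanes, its cut has value at least $2(1-1/k)\ge1$. If it splits exactly one, its intersections with the lanes do not all have the same size. Then a step $+(p+1)$ also leaves $S$, and the value is at least $1$. If $S$ splits no lane, all $k$ steps $+(p+1)$ from some lane leave $S$. So the point is feasible, and the lanes are tight.

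Consider a feasible point that is supported on the same arcs and has tight lanes. Let $\tau_i$ be its value on $(i,i+p+1)$. The degree equations give $\tau_i+(1-\tau_{i+1})=1$, and tightness then gives $\tau_i=1/k$. Hence $x^{p,k}$ is a vertex.

For $i\ne j$, let $c_{ij}$ be the least integer that is at least $p$ and congruent to $j-i$ modulo $n$. This is a metric. Every arc costs at least $p$, and an arc leaving a lane costs at least $p+1$. Thus $\ASEP(c)\ge pn+p=c^Tx^{p,k}$. The cost of a tour is a multiple of $n$ that exceeds $pn$. The gap is therefore at least $(p+1)n/(pn+p)=(n+k)/(n+1)$.
\end{proof}

\begin{thm}\label{thm:abelian}
Let $p$ be the least prime factor of $n$. The largest gap of a metric on $n$ nodes that is preserved by a transitive abelian group equals
\[
\frac{n+n/p}{n+1}.
\]
It is attained by a circulant metric. Its supremum over $n$ is $3/2$.
\end{thm}
\begin{proof}
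Put $k=n/p$. The lower bound is trivial for $k=1$ and follows from Lemma~\ref{lem:family} otherwise.

For the upper bound, identify $V$ with the group, written additively, and take a fine hierarchy. Each $O_j$ consists of the translations by one element, so every $d_j$ equals $1$. By induction, every node starts a Hamiltonian path of its $j$-block of cost $m_j$: traverse a child, take an arc of $O_j$ to the next child, and repeat. This is the greedy path of Bach, Luby and Goldwasser. At level $h$, one more arc of $O_h$ returns to the first child. The cost so far is $m_h+c_h=L$, and it remains to return to the starting node within this child. If $h=1$, we are done. So let $h\ge2$, and hence $k\ge p\ge2$.

By Lemma~\ref{lem:cyclic}, the return costs at most
\[
\sum_{j<h}(r_j-1)c_j=\sum_{i=1}^h(c_i-c_{i-1})E_i,\qquad\text{where } E_i=\sum_{j=i}^{h-1}(r_j-1).
\]
Put $k_i=r_i\cdots r_{h-1}$. Then $E_i\le k_i-1$ and $N_{i-1}=r_hk_i\ge pk_i$. For $i\ge2$ we have $k_i\le k/2$, so
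\begin{equation}\label{eq:excess}
\frac{E_i}{N_{i-1}}\le\frac{k-2}{n}\le\frac{k-1}{n+1}.
\end{equation}
Inequality \eqref{eq:excess} also holds for $i=1$ if $h\ge3$, because then $E_1\le k_1-2$. It holds as well if $r_h>p$, because then $k_1\le k-1$. In these cases the return costs at most $\frac{k-1}{n+1}L$, and Lemma~\ref{lem:lp} completes the proof.

The remaining case is $h=2$, $r_1=k$ and $r_2=p$. Let $a$ and $b$ be the elements defining $O_1$ and $O_2$, and put $y=p(c_2-c_1)$, so that $L=nc_1+y$. Starting from $0$, our walk re-enters the first child at $p(b-a)$. Unless $p(b-a)=a$, at most $k-2$ steps $a$ lead back to $0$, and we conclude as before.

So suppose that $p(b-a)=a$. Then $b-a$ generates the group, and we may take $V=\Z_n$, $a=p$ and $b=p+1$. Say that a spanning closed walk has \emph{type} $j$ if it has $jp$ steps $b$ and $(p+1)(k-j)$ steps $a$. Its cost is
\[
(n+k-j)c_1+jy.
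\]
Our walk, closed by $k-1$ steps $a$, has type $1$. If $y\ge c_1$, it costs at most $\frac{n+k}{n+1}L$.

If $y\le c_1$, any walk of type $j\ge2$ satisfies the same bound. Indeed, the required inequality is linear in $y$. It is an equality at $y=c_1$, and at $y=0$ it follows from the last inequality in \eqref{eq:excess}. Such a walk always exists:
\begin{itemize}
\item If $k\ge p+2$, replace $p+1$ of the $k-1$ closing steps $a$ by $p$ steps $b$. This gives type $2$.
\item If $k=p$, then $b$ generates $\Z_n$, and the steps $b$ form a tour of type $k$.
\item If $k=p+1$, then $n$ is even, so $n=6$. The walk $0,3,5,2,4,1,3,0$ has type $2$.\qedhere
\end{itemize}
\end{proof}

Together with Lemma~\ref{lem:average}, this gives the following.

\begin{corollary}\label{cor:abelian}
Let $p$ be the least prime factor of $n$. If the stabilizer of a vertex $x$ of $\pasep{n}$ contains a transitive abelian subgroup, then $\IG(x)\le(n+n/p)/(n+1)$. For composite $n$, equality holds for $x^{p,n/p}$.
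\end{corollary}

For example, $\IG(x^{2,2})=6/5$, $\IG(x^{2,3})=9/7$, and $\IG(x^{2,k})=3k/(2k+1)$. For primes $p\to\infty$, the fractional vertices $x^{p,p}$ have transitive stabilizers and gaps tending to $1$.

\section{Stabilizers of vertices}\label{sec:stab}

\subsection{Transitive stabilizers}
The shape of $x^{p,k}$ is shared by all fractional vertices with a transitive stabilizer.

\begin{thm}\label{thm:structure}
Let $x$ be a fractional vertex of $\pasep{n}$ whose stabilizer is transitive. Then, for some $k\ge2$, the nodes are partitioned into directed $k$-cycles whose arcs have value $1-1/k$. Each node has exactly one other positive outgoing arc, which has value $1/k$ and leaves its cycle. Moreover, $|G_x|=n$ and $\IG(x)\le3$.
\end{thm}
\begin{proof}
By (F2) and transitivity, each node has at most two positive outgoing arcs. As the assignment polytope is integral, there is a tight set $S$ with $2\le|S|\le n-2$. Choose one of least size $k$. Complements of tight sets are tight, so $k\le n/2$.

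Suppose that an image $S'\ne S$ of $S$ under $G_x$ meets $S$. Then $S$ and $S'$ cross, and by the usual uncrossing of minimum cuts, $S\cap S'$ and $S\setminus S'$ are tight. Minimality forces $k=2$. A tight pair $\{u,v\}$ has $x_{uv}+x_{vu}=1$, and every node now lies in two such pairs. Hence $x$ is a convex combination of a tour and its reverse, a contradiction.

Thus the images of $S$ partition $V$. By transitivity, every node sends $1/k$ out of its part and $1-1/k$ within it, each on a single arc. The inner arcs of a part form one cycle, since a shorter cycle would have cut value less than $1$. An element of $G_x$ that fixes a node fixes both of its successors, and hence all nodes. So $|G_x|=n$, and the inner and outer arcs form one orbit each.

By Lemma~\ref{lem:average}, it suffices to consider a metric with cost $c'$ on all inner arcs and $c''$ on all outer arcs. Put $w=(k-1)c'+c''$, so that $c^Tx=wn/k$. Choose outer arcs that form a cycle cover of the parts. Cover each part from its entry to its exit by at most $2k-2$ inner arcs. This costs at most $2c^Tx$. A cycle through $\ell$ parts gives a closed walk of cost at most $\ell w$ through an outer arc. As in Lemma~\ref{lem:noncyclic}, the joining step therefore costs at most $c^Tx$.
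\end{proof}

\subsection{Arbitrary stabilizers}
We need a way of combining two vertices.

\begin{definition}[Sum]
Let $x$ and $y$ be feasible points on disjoint node sets $V$ and $V'$, and let $u\in V$ and $v\in V'$. Their \emph{sum} at $u$ and $v$ replaces these two nodes by new nodes $s$ and $t$. The arcs leaving $u$ and those entering $v$ are attached to $s$. The arcs entering $u$ and those leaving $v$ are attached to $t$. All values are kept.
\end{definition}

\begin{lemma}\label{lem:sum}
A sum $z$ of vertices $x$ and $y$ is a vertex, and $\IG(z)\ge\max\{\IG(x),\IG(y)\}$.
\end{lemma}
\begin{proof}
The degree equations hold. The arcs of $x$ form a unit flow from $s$ to $t$, and those of $y$ form a unit flow from $t$ to $s$. So every cut separating $s$ and $t$ has value at least $1$. Any other cut contains a proper cut of $x$ or of $y$. Thus $z$ is feasible.

Conversely, a feasible point supported on the arcs of $z$ restricts to feasible points on $V$ and $V'$, because every cut there has a side avoiding $u$ or $v$. As $x$ and $y$ are vertices, $z$ is not the midpoint of two distinct feasible points.

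Let $x$ be optimal for a metric $c$. Let $\pi$ fix $V\setminus\{u\}$ and map all other nodes to $u$, and put $c'_{ab}=c_{\pi(a)\pi(b)}$. Under $\pi$, a feasible point becomes a circulation of the same cost with all cuts at least $1$. By (F1), $\ASEP(c')\ge\ASEP(c)=c'^Tz$, so $z$ is optimal for $c'$. A tour becomes a spanning closed walk, so $\ATSP(c')\ge\ATSP(c)$. Hence $\IG(z)\ge\IG(x)$, and the same argument applies to $y$.
\end{proof}

The sum with a tour replaces a node by a directed path of arcs of value $1$. We use the lengths of such paths as colors, following the idea behind Frucht's theorem \cite{frucht}.

\begin{thm}\label{thm:any}
For every finite group $\Gamma$ and every vertex $x$ of $\pasep{n}$, there is a vertex $x'$ of some $\pasep{n'}$ with $G_{x'}\cong\Gamma$ and $\IG(x')\ge\IG(x)$. Consequently, the supremum of the gaps of vertices with stabilizer isomorphic to $\Gamma$ is $\alpha$.
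\end{thm}
\begin{proof}
\emph{A symmetric frame.} Embed $\Gamma$ in a symmetric group $G$ of degree at least $3$, and let $a,b$ be two generators of $G$. Define $y$ on $G\times\{1,2,3\}$ by giving value $1/2$, for every $g\in G$, to the arcs
\begin{gather*}
(g,1)\to(g,3),\quad(g,3)\to(g,1),\quad(g,3)\to(g,2),\quad(g,2)\to(g,1),\\
(g,1)\to(ga,2),\quad(g,2)\to(gb,3).
\end{gather*}
The degree equations hold. Shrinking the complement of a triple $\{g\}\times\{1,2,3\}$ to a node $0$ gives $x^{2,2}$. Shrinking all triples gives a connected Cayley digraph of out-degree $2$. By (F3), at least two of its arcs leave every nonempty proper set.

For feasibility, we show that at least four arcs, counted in both directions, cross each nonempty proper set $Y$. This is clear if $Y$ splits no triple. A split triple contains at least two crossing arcs, so we may assume that $Y$ splits exactly one triple $T$. If $Y$ or its complement lies in $T$, the cut is a cut of $x^{2,2}$. Otherwise, $Y\cup T$ and $Y\setminus T$ are each crossed by at least four arcs. Each of the four arcs with exactly one end in $T$ crosses exactly one of these two sets. Hence at least two arcs disjoint from $T$ cross $Y$, as needed.

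If $y$ is the midpoint of two feasible points, then both have tight triples and are supported on the arcs of $y$. Since $x^{2,2}$ is a vertex, shrinking the complement of a triple shows that both have value $1/2$ on all arcs of $y$ meeting that triple. Thus $y$ is a vertex.

\emph{Inserting $x$.} Fix a node $u$ of $x$. For every $g\in\Gamma$, form the sum with a copy of $x$ at $u$ and $(g,1)$. By Lemma~\ref{lem:sum}, the result $z$ is a vertex with $\IG(z)\ge\IG(x)$. Left multiplication gives a free action of $\Gamma$ on its nodes that preserves $z$. No node has two out-neighbors in the same $\Gamma$-orbit.

\emph{Removing other symmetries.} Number the $\Gamma$-orbits of nodes $1,2,\dots$, and replace each node of orbit $i$ by a path on $2^{i+1}$ nodes with arcs of value $1$. By Lemma~\ref{lem:sum}, this gives a vertex $x'$ with $\IG(x')\ge\IG(x)$. The group $\Gamma$ still acts freely, and the out-neighbors of a node still lie in distinct orbits.

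A maximal path of arcs of value $1$ in $z$ is either a single node or contained in one copy of $x$, so it meets each orbit at most once. Two such paths that meet a common orbit are images of each other under $\Gamma$. By uniqueness of binary expansions, two maximal paths of arcs of value $1$ in $x'$ therefore have the same length only if they are images of each other under $\Gamma$.

It follows that every element of $G_{x'}$ preserves each $\Gamma$-orbit of nodes. After composing with an element of $\Gamma$, we may assume that it fixes a node. It then fixes the out-neighbors of that node, and by strong connectivity it fixes all nodes. Hence $G_{x'}=\Gamma$.
\end{proof}

\section{Conclusions}\label{sec:final}
When the number of nodes is unrestricted, the isomorphism type of a stabilizer places no upper limit on the gap beyond $\alpha$. The way in which the group acts does matter. No instance with gap above $2$ has a transitive abelian group or a primitive group of symmetries, or is the shortest-path metric of an unweighted node-transitive digraph. In the last two classes, a large group (relative to $n$) or a large degree, respectively, drives the gap to $1$.

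For arbitrary transitive groups, the worst gap lies between $3/2$ and $4$. For vertices with a transitive stabilizer, it lies between $3/2$ and $3$. We know no example that beats the circulant vertices $x^{2,k}$.

\begin{conj}
Every node-transitive metric has gap less than $3/2$.
\end{conj}

It would also be interesting to find the true rate in Theorem~\ref{thm:walk}. For undirected regular graphs, the error term is known to be $O(\log d/d)$ \cite{christoph}.

\end{document}
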